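# Gradient accuracy on Hermite kernel trust-regions: a square root law and its failure for the Gaussian kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hermite kernel trust-region method trusts its surrogate wherever the Power function certifies the value of the objective. In this work, we ask whether this also certifies the gradient. For Matérn and Wendland kernels of smoothness greater than two, it does: at every point and for every set of nodes, the worst-case gradient error is at most a constant times the square root of the Power function. The exponent is optimal, and no condition on the geometry of the nodes is needed. For the Gaussian kernel, the same holds in one dimension. In two or more dimensions, however, and on every open set, the Power function can be arbitrarily small while the gradient error stays bounded away from zero. The square root law is restored if the trust-region is defined with a shape parameter that is larger by the factor $\sqrt2$, and no smaller factor suffices.

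## 1 Introduction

Many problems in design and control have the form
$$\min_{\mu\in\mathcal P}J(\mu),\qquad \mathcal P\subset\mathbb R^p,$$
where each evaluation of $J$ requires an expensive simulation. Trust-region (TR) methods replace $J$ by a cheap surrogate on a set where the surrogate is considered reliable. This set is traditionally a ball. If an error bound is available, a sublevel set of the bound can be used instead, as is done for reduced order models [8, 19].

Ullmann, Ehring, Herkert and Haasdonk [15] carried this idea over to kernel methods. Their Hermite kernel trust-region (HKTR) algorithm interpolates the values and gradients of $J$ on the set $M^{(i)}$ of previous iterates. With the interpolant $\hat J^{(i)}$, the Power function $P_{M^{(i)}}$ and the reproducing kernel Hilbert space (RKHS) $\mathcal H$, their TR is
$$B^{(i)}_{\rm adv}:=\Big\{\mu\in\mathcal P\ \Big|\ \frac{\eta^{(i)}(\mu)}{\hat J^{(i)}(\mu)}\le\delta^{(i)}\Big\},\qquad \eta^{(i)}:=\|J\|_{\mathcal H}\,P_{M^{(i)}}.\tag{1.1}$$
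A related probabilistic TR is used in gradient-enhanced Bayesian optimization [9].

Definition (1.1) only concerns function values, whereas the subproblem solver follows $\nabla\hat J^{(i)}$ and stops when it is small. It is therefore natural to ask whether $\nabla\hat J^{(i)}$ is accurate on all of $B^{(i)}_{\rm adv}$. For interpolation of values alone the answer is no, because the Power function vanishes at a node and the gradient error does not. Hermite data remove this obstruction. But the TR may reach far from the nodes and have thin parts, and a function that is small on a thin set can have a large gradient there.

The available estimates do not decide the question. Classical bounds for derivatives require a small fill distance [12, 16, 18]. Recent bounds in terms of growth functions admit irregular and certain deficient node sets [3], but still depend on their geometry. In optimization, gradient accuracy is obtained by controlling this geometry [17] or by sampling dedicated designs [13]. Pointwise inequalities of Landau and Glaeser type [4, 10] need either a sign condition or smallness in a neighborhood, and (1.1) provides neither.

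For arbitrary nodes, the standard arguments bound the gradient error by $P^{1/\nu}$, where $\nu>2$ is the smoothness of the kernel (Lemma 2.3). This bound degenerates as the kernel becomes smoother, and we know of no better one. For the Gaussian kernel, the Power function is known to become very small even far from the data [6]. We have found no pointwise comparison with the gradient error in this case either.

The contributions of this work are the following.

1. For all Sobolev kernels with $\nu>2$, we replace $1/\nu$ by the optimal exponent $1/2$, also in the presence of regularization (Theorems 3.2 and 3.3).
2. We deduce that the gradient error is $O(\sqrt{\delta^{(i)}})$ on the whole TR (Theorem 3.4).
3. For the Gaussian kernel, we determine exactly when the Power function with shape parameter $\lambda\varepsilon$, $\lambda\ge1$, controls the gradient error of the surrogate with shape parameter $\varepsilon$. It does so if and only if $p=1$ or $\lambda\ge\sqrt2$ (Theorems 3.5 and 3.6).

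Of the three kernels used in [15], the Matérn and Wendland kernels thus certify gradients, and the Gaussian kernel in general does not.

Section 2 collects the background on Power functions. Section 3 contains the main results, and Section 4 illustrates them with two explicit examples. Section 5 concludes. The proof of Theorem 3.6 is given in Appendix A.

## 2 Introduction to Hermite Power functions

Let $k\in C^2(\mathbb R^p\times\mathbb R^p)$ be a translation invariant, strictly positive definite kernel with RKHS $\mathcal H$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a finite, non-empty set $X\subset\mathbb R^p$, let
$$N_X:=\{f\in\mathcal H\mid f(y)=0,\ \nabla f(y)=0\ \text{ for all }y\in X\}.$$
The Hermite interpolant $\hat J$ of $J\in\mathcal H$ is the orthogonal projection of $J$ onto $N_X^\perp$. Hence $J-\hat J\in N_X$, and both $\hat J$ and $J-\hat J$ have norm at most $\|J\|_{\mathcal H}$.

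**Definition 2.1** (Power functions of the value and of the gradient).
$$P_X(x):=\max_{f\in N_X,\ \|f\|_{\mathcal H}\le1}|f(x)|,\qquad G_X(x):=\max_{f\in N_X,\ \|f\|_{\mathcal H}\le1}\|\nabla f(x)\|.$$

These are the best constants in the estimates
$$|J(x)-\hat J(x)|\le\|J\|_{\mathcal H}P_X(x),\qquad \|\nabla J(x)-\nabla\hat J(x)\|\le\|J\|_{\mathcal H}G_X(x).\tag{2.1}$$
In particular, $P_X$ is the Power function of [15, Definition 2.1]. Neither function changes if $k$ is restricted to a box containing $X$ and $x$. An objective given on a box is identified with its minimal norm extension.

**Definition 2.2** (Sobolev kernels). *We call $k$ a Sobolev kernel of smoothness $\nu>1$ if $\mathcal H=H^{\nu+p/2}(\mathbb R^p)$ with equivalent norms.*

Matérn and Wendland kernels are of this type [16, Corollary 10.13, Theorem 10.35]. The quadratic Matérn kernel and the Wendland kernel of second order in [15] both have $\nu=5/2$. If $\nu>2$, the Sobolev embedding provides a constant $L$ with
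$$\|\nabla f(x)\|\le L\|f\|_{\mathcal H},\qquad\|D^2f(x)\|\le L\|f\|_{\mathcal H}\qquad\forall\,f\in\mathcal H,\ x\in\mathbb R^p.\tag{2.2}$$

The next lemma records what the standard Taylor and bump function arguments give.

**Lemma 2.3** (Bounds in terms of the distance). *Let $k$ be a Sobolev kernel with $\nu\ne2$. Put $\kappa:=\min\{\nu,2\}$ and $d:=\min\{1,\operatorname{dist}(x,X)\}$. Then, with constants $c,C>0$ depending only on $k$,*
$$c\,d^{\nu}\le P_X(x)\le C\,d^{\kappa},\qquad c\,d^{\nu-1}\le G_X(x)\le C\,d^{\kappa-1}.$$

*Proof.* The unit ball of $\mathcal H$ is bounded in $C^{1,\kappa-1}(\mathbb R^p)$, so the upper bounds follow by Taylor expansion at the nearest node. For the lower bounds, let $d>0$ and fix a smooth $\psi$ supported in the open unit ball with $\psi(0)\ne0$ and $\nabla\psi(0)\neq0$. The function $\psi((\cdot-x)/d)$ lies in $N_X$ and has norm at most $Cd^{-\nu}$. ∎

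Consequently, $G_X\le CP_X^{(\kappa-1)/\nu}$. For $\nu<2$ the bounds of the lemma match, and the question is settled. For $\nu>2$ the exponent is only $1/\nu$.

For the Gaussian kernel $k_\varepsilon(x,y)=\exp(-\varepsilon^2\|x-y\|^2)$ we write $\mathcal H_\varepsilon$, $\|\cdot\|_\varepsilon$, $P_{X,\varepsilon}$ and $G_{X,\varepsilon}$. We use three known facts.

- **(G1)** The space $\mathcal H_\varepsilon$ consists of the functions $f=e^{-\varepsilon^2\|\cdot\|^2}F$, $F(x)=\sum_{a\in\mathbb N_0^p}c_ax^a$, for which $\|f\|_\varepsilon^2=\sum_a c_a^2\,a!/(2\varepsilon^2)^{|a|}$ is finite [14]. By the Cauchy–Schwarz inequality, $F$ is entire and $|F(z)|\le\|f\|_\varepsilon\, e^{\varepsilon^2\|z\|^2}$ on $\mathbb C^p$.
- **(G2)** Let $\omega\sim\mathcal N(0,2\varepsilon^2I)$. Then $\mathcal H_\varepsilon$ consists of the real functions $f(x)=\mathbb E[A(\omega)e^{\mathrm i\langle\omega,x\rangle}]$ for which $\|f\|_\varepsilon^2=\mathbb E|A(\omega)|^2$ is finite [16, Theorem 10.12].
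- **(G3)** If $f$ and $g$ lie in the RKHSs of two kernels, then $fg$ lies in the RKHS of the product kernel, and its norm is at most the product of their norms [1, Part I, Section 8].

For $\lambda>1$, multiplication by $\exp(-(\lambda^2-1)\varepsilon^2\|\cdot-x\|^2)$ preserves the zero Hermite data and the value at $x$. Thus (G3) yields
$$P_{X,\varepsilon}(x)\le P_{X,\lambda\varepsilon}(x)\qquad\forall\,\lambda\ge1.\tag{2.3}$$

## 3 Gradient bounds on the Hermite kernel trust-region

Section 3.1 proves the square root law for Sobolev kernels, Section 3.2 applies it to the HKTR algorithm, and Section 3.3 treats the Gaussian kernel.

### 3.1 The square root law for Sobolev kernels

If $f\in N_X$, then $\|\nabla f\|^2$ again has zero Hermite data on $X$. If its norm in $\mathcal H$ were bounded, we would obtain $G_X^2\le CP_X$ at once. However, it has one derivative less than $f$. The following lemma recovers this derivative by means of the Moreau envelope [11], viewed as the solution of a Hamilton–Jacobi equation.

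We use the classical energy method and the commutator estimate of Kato and Ponce [7, Lemma X1]. With $\Lambda:=(I-\Delta)^{1/2}$, it states that for $r>0$ and Schwartz functions $a,b$,
$$\|\Lambda^r(ab)-a\Lambda^rb\|_{L^2}\le C\big(\|\nabla a\|_{L^\infty}\|\Lambda^{r-1}b\|_{L^2}+\|\Lambda^ra\|_{L^2}\|b\|_{L^\infty}\big).\tag{3.1}$$

**Lemma 3.1** (Smooth substitute for the squared gradient). *Let $k$ be a Sobolev kernel with $\nu>2$. There is a constant $C_0$, depending only on $k$, with the following property. For every $f\in\mathcal H$ with $\|f\|_{\mathcal H}\le1$ there exists $w\in\mathcal H$ with $\|w\|_{\mathcal H}\le C_0$ and*
$$\|\nabla f(x)\|^2\le w(x)\le3\|\nabla f(x)\|^2,\qquad\|\nabla w(x)\|\le6L\|\nabla f(x)\|\qquad\forall\,x\in\mathbb R^p.\tag{3.2}$$

*Proof.* It suffices to treat $f\in C_c^\infty(\mathbb R^p)$. Indeed, a general $f$ is the limit in $\mathcal H$ of such functions from the unit ball. The corresponding functions $w$ have a weakly convergent subsequence, and values and gradients converge pointwise along it.

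*Construction.* Put $T:=1/(2L)$. For $0\le t\le T$, the map $t\nabla f$ has Lipschitz constant at most $1/2$ by (2.2). Hence $\Phi_t(y):=y+t\nabla f(y)$ is a smooth diffeomorphism of $\mathbb R^p$, equal to the identity outside $\operatorname{supp}f$. Define $u$ by
$$u(t,\Phi_t(y)):=f(y)+\tfrac t2\|\nabla f(y)\|^2 .$$
Then $u$ is smooth, $u(0,\cdot)=f$, and $u(t,\cdot)$ vanishes outside $\operatorname{supp}f$. Differentiating in $y$, in $t$, and once more in $y$ gives
$$\nabla u(t,\Phi_t(y))=\nabla f(y),\qquad\partial_tu+\tfrac12\|\nabla u\|^2=0,\qquad\|D^2u\|\le2L,\tag{3.3}$$
where the last bound follows from $D^2u(t,\Phi_t(y))=D^2f(y)(I+tD^2f(y))^{-1}$. We set
$$w:=6L\,(f-u(T,\cdot)).$$

*Pointwise bounds.* The function $y\mapsto f(y)+L\|y-x\|^2$ is strictly convex, and its critical point is $\Phi_T^{-1}(x)$. Therefore
$$u(T,x)=\min_y\big\{f(y)+L\|y-x\|^2\big\}.$$
By (2.2), $f(y)$ differs from $f(x)+\langle\nabla f(x),y-x\rangle$ by at most $\frac L2\|y-x\|^2$. Minimizing the two resulting quadratic functions yields
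$$f(x)-\frac{\|\nabla f(x)\|^2}{2L}\le u(T,x)\le f(x)-\frac{\|\nabla f(x)\|^2}{6L},$$
which is the first part of (3.2). For $y=\Phi_T^{-1}(x)$ we further have
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|=\tfrac12\|\nabla f(y)\|\le\tfrac12\|\nabla f(x)\|+\tfrac12\|\nabla f(x)-\nabla f(y)\|.$$
Since $\nabla u(T,x)=\nabla f(y)$, this proves the second part.

*Norm bound.* Let $r:=\nu+p/2-1$ and $v:=\nabla u$. The quantity
$$E(t):=\|u\|_{L^2}^2+\sum_{l=1}^p\|\Lambda^rv_l\|_{L^2}^2$$
is equivalent to $\|u(t,\cdot)\|_{\mathcal H}^2$. By (3.3), $\partial_tv_l+\sum_jv_j\partial_jv_l=0$. Hence
$$\frac{d}{dt}\|u\|_{L^2}^2=-\int u\,\|\nabla u\|^2=\frac12\int u^2\Delta u\le pL\,E,$$
$$\frac{d}{dt}\|\Lambda^rv_l\|_{L^2}^2=-2\sum_j\big\langle\Lambda^r(v_j\partial_jv_l)-v_j\Lambda^r\partial_jv_l,\ \Lambda^rv_l\big\rangle_{L^2}+\int(\Lambda^rv_l)^2\Delta u\le CL\,E,$$
where we used integration by parts and $\|D^2u\|\le2L$ in both lines, and (3.1) with $a=v_j$, $b=\partial_jv_l$ in the second. As $LT=1/2$, Gronwall's inequality gives $E(T)\le C'E(0)$, with $C'$ depending only on $p$ and $\nu$. This bounds $\|w\|_{\mathcal H}$. ∎

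**Theorem 3.2** (Square root law). *Let $k$ be a Sobolev kernel with $\nu>2$. For every finite $X\subset\mathbb R^p$ and all $x,x'\in\mathbb R^p$,*
$$G_X(x)\le\sqrt{C_0\,P_X(x)},\qquad\Big|\sqrt{P_X(x)}-\sqrt{P_X(x')}\Big|\le\tfrac12\sqrt{C_0}\,\|x-x'\|.\tag{3.4}$$
*No estimate $G_X\le CP_X^\theta$ with $\theta>1/2$ holds.*

*Proof.* Let $f\in N_X$ with $\|f\|_{\mathcal H}\le1$, and take $w$ from Lemma 3.1. By (3.2), $w\in N_X$. Therefore
$$\|\nabla f(x)\|^2\le w(x)\le C_0P_X(x),$$
which is the first inequality.

Let $\phi$ be the restriction of $P_X$ to a segment, parametrized by arc length. By Definition 2.1, the increments of $\phi$ are bounded by the integral of $G_X\le L$ along the segment. So $\phi$ is Lipschitz continuous, and $|\phi'|\le\sqrt{C_0\phi}$ almost everywhere. For every $\tau>0$, the derivative of $\sqrt{\phi+\tau}$ is thus bounded by $\sqrt{C_0}/2$. Letting $\tau\to0$ proves the second inequality.

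Finally, let $X=\{0\}$ and $\|x\|\le1$. Lemma 2.3 gives $P_X(x)\le C\|x\|^2$. A test function that equals $\|\cdot\|^2$ on the unit ball gives $G_X(x)\ge c\|x\|$. This excludes $\theta>1/2$. ∎

For these kernels, the second part of (3.4) strengthens [15, Theorem 2.2], where $P_X$ is shown to be Hölder continuous with exponent $1/2$.

In computations, the Gram matrix is usually regularized by adding $\sigma_0^2$ to the diagonal entries of the values and $\sigma_1^2$ to those of the derivatives, cf. [9]. The corresponding posterior standard deviations $P^\sigma_X(x)$ and $G_X^\sigma(x)$ are the maxima of $|f(x)|$ and $\|\nabla f(x)\|$ over all $f\in\mathcal H$ with
$$\|f\|_{X,\sigma}^2:=\|f\|_{\mathcal H}^2+\sum_{y\in X}\Big(\frac{f(y)^2}{\sigma_0^2}+\frac{\|\nabla f(y)\|^2}{\sigma_1^2}\Big)\le1.$$
The law persists as long as $\sigma_1=O(\sqrt{\sigma_0})$.

**Theorem 3.3** (Regularized square root law). *Under the assumptions of Theorem 3.2, and for all $\sigma_0,\sigma_1>0$,*
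$$G^\sigma_X(x)^2\le\Big(C_0+6L+3\frac{\sigma_1^2}{\sigma_0}\Big)P_X^\sigma(x).$$
*For $\sigma_1\le1$, any constant that is valid for all $X$ and $x$ is at least $c\,\sigma_1^2/\sigma_0$, where $c>0$ depends only on $k$.*

*Proof.* Let $\|f\|_{X,\sigma}\le1$, so that $\sum_{y\in X}\|\nabla f(y)\|^2\le\sigma_1^2$. By (3.2),
$$\sum_{y\in X}w(y)^2\le9\sigma_1^4,\qquad\sum_{y\in X}\|\nabla w(y)\|^2\le36L^2\sigma_1^2.$$
Hence $\|w\|_{X,\sigma}\le C_0+6L+3\sigma_1^2/\sigma_0$, and the estimate follows from $\|\nabla f(x)\|^2\le w(x)$.

For $X=\{x\}$ we have $P_X^\sigma(x)\le\sigma_0$. Testing with a multiple of a fixed function that has value zero and nonzero gradient at $x$ gives $G_X^\sigma(x)^2\ge c\,\sigma_1^2$. ∎

### 3.2 Consequences for the trust-region

We return to the notation of (1.1), omit the iteration index, and write $c_{\rm TR}:=\delta-\eta/\hat J$ for the constraint of the subproblem. As in [15, Assumption 3.1], we assume that $J\in\mathcal H$ and that $\hat J\ge J_{\min}>0$ on $\mathcal P$. We put
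$$J_{\max}:=\|J\|_{\mathcal H}\sqrt{k(0,0)},\qquad K:=\sqrt{C_0\|J\|_{\mathcal H}},\qquad\alpha:=\frac1{L\|J\|_{\mathcal H}+K^2}.$$
None of these constants depends on the iterates.

**Theorem 3.4** (Accuracy and shape of the trust-region). *Let $k$ be a Sobolev kernel with $\nu>2$, and let $\mathcal P$ be convex.*

*(a) Every $\mu\in B_{\rm adv}$ satisfies*
$$|J(\mu)-\hat J(\mu)|\le J_{\max}\,\delta,\qquad\|\nabla J(\mu)-\nabla\hat J(\mu)\|\le K\sqrt{J_{\max}\,\delta}.$$

*(b) There is a constant $K_1$, depending only on $k$, $\|J\|_{\mathcal H}$ and $J_{\min}$, such that for $\mu\in B_{\rm adv}$ every $\mu'\in\mathcal P$ with $\|\mu'-\mu\|\le c_{\rm TR}(\mu)/(K_1\sqrt\delta)$ lies in $B_{\rm adv}$.*

*(c) For every $\mu\in\mathbb R^p$, either $\|\nabla J(\mu)\|\le(K+\sqrt{12/\alpha})\sqrt{\eta(\mu)}$, or the point $\mu':=\mu-\alpha\nabla\hat J(\mu)$ satisfies*
$$\hat J(\mu')+\eta(\mu')\le\hat J(\mu)-\eta(\mu)-\tfrac\alpha4\|\nabla\hat J(\mu)\|^2.$$

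*Proof.* By (2.1) and (3.4), $\|\nabla J-\nabla\hat J\|\le K\sqrt\eta$, and $\sqrt\eta$ has Lipschitz constant $K/2$.

(a) This follows from $\eta\le\delta\hat J\le\delta J_{\max}$ on $B_{\rm adv}$.

(b) On $\mathcal P$, the function $\varrho:=\sqrt\eta\,\hat J^{-1/2}$ is a product of two bounded Lipschitz functions. It therefore has a Lipschitz constant $K_1/2$ with the stated dependence. For $\mu\in B_{\rm adv}$,
$$\sqrt\delta-\varrho(\mu)=\frac{c_{\rm TR}(\mu)}{\sqrt\delta+\varrho(\mu)}\ge\frac{c_{\rm TR}(\mu)}{2\sqrt\delta},$$
so that $\varrho(\mu')\le\sqrt\delta$.

(c) With $\gamma:=\|\nabla\hat J(\mu)\|$ we have
$$\eta(\mu')\le2\eta(\mu)+\tfrac12K^2\alpha^2\gamma^2,\qquad\hat J(\mu')\le\hat J(\mu)-\alpha\gamma^2+\tfrac12L\|J\|_{\mathcal H}\alpha^2\gamma^2.$$
The sum of the right-hand sides is $\hat J(\mu)+2\eta(\mu)-\alpha\gamma^2/2$. If $\alpha\gamma^2\ge12\eta(\mu)$, this gives the second alternative. Otherwise, the first one follows from $\|\nabla J(\mu)\|\le\gamma+K\sqrt{\eta(\mu)}$. ∎

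By (a), the surrogate satisfies the error bounds of a fully linear model [2] with radius $\sqrt\delta$ on the whole TR, without any geometry-improving steps. By (b), steps of order $\sqrt\delta$ are feasible from every point with $c_{\rm TR}\ge\delta/2$, where [15, Lemma 3.5] guarantees order $\delta^2$. By (c) and (2.1), the value bound alone certifies a decrease of $J$ along the surrogate's gradient, until a point is reached where $\|\nabla J\|=O(\sqrt\eta)$.

### 3.3 The Gaussian kernel

We first give the two cases in which a square root law holds. The second uses Hirota's bilinear derivative [5] in place of Lemma 3.1, and its constant does not depend on the dimension.

**Theorem 3.5** (Square root laws for the Gaussian kernel). *Let $\varepsilon>0$, let $X\subset\mathbb R^p$ be finite, and let $x\in\mathbb R^p$.*

*(a) If $p=1$ and $\lambda\ge1$, then $G_{X,\varepsilon}(x)^2\le8\sqrt3\,\varepsilon^2P_{X,\lambda\varepsilon}(x)$.*

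*(b) If $p\ge1$ and $\lambda\ge\sqrt2$, then $G_{X,\varepsilon}(x)^2\le4\sqrt3\,\varepsilon^2P_{X,\lambda\varepsilon}(x)$.*

*Proof.* By scaling we may assume $\varepsilon^2=1/2$. By (2.3) we may assume $\lambda=1$ in (a) and $\lambda=\sqrt2$ in (b). Let $f\in N_X$ with $\|f\|_\varepsilon\le1$. For every unit vector $v$, (G2) gives
$$|\partial_v^2f|\le\big(\mathbb E\langle v,\omega\rangle^4\big)^{1/2}=\sqrt3.\tag{3.5}$$

(a) Let $\gamma:=|f'(x)|>0$. We have to show $\gamma^2\le4\sqrt3P_{X,\varepsilon}(x)$, so we may assume $|f(x)|<\gamma^2/(4\sqrt3)$. By (3.5), $|f'|\ge\gamma/2$ on the interval with center $x$ and radius $\gamma/(2\sqrt3)$. This interval therefore contains a zero $z$ of $f$, and it contains no node.

Put $g:=f/(\cdot-z)$. Translating $z$ to the origin and using (G1), we find
$$\|g\|_\varepsilon^2=\sum_{j\ge0}c_{j+1}^2\,j!\le\|f\|_\varepsilon^2\le1.$$
Since $z\notin X$, we have $g\in N_X$, and the mean value theorem gives $|g(x)|\ge\gamma/2$. As $P_{X,\varepsilon}\le1$, we obtain $\gamma^2\le4P_{X,\varepsilon}(x)^2\le4P_{X,\varepsilon}(x)$.

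(b) The function $h:=(\partial_vf)^2-f\,\partial_v^2f$ vanishes on $X$ together with its gradient. Let $\omega,\omega'$ be independent standard normal vectors, and put $\xi:=\omega+\omega'$ and $Z:=\frac12\langle v,\omega-\omega'\rangle^2$. By (G2) and symmetrization,
$$h(y)=\mathbb E\big[ZA(\omega)A(\omega')e^{\mathrm i\langle\xi,y\rangle}\big]=\mathbb E\big[B(\xi)e^{\mathrm i\langle\xi,y\rangle}\big],\qquad B(\xi):=\mathbb E\big[ZA(\omega)A(\omega')\,\big|\,\xi\big].$$
The variable $Z$ is independent of $\xi$, and $\mathbb EZ^2=3$. The conditional Cauchy–Schwarz inequality thus gives
$$|B(\xi)|^2\le3\,\mathbb E\big[|A(\omega)|^2|A(\omega')|^2\,\big|\,\xi\big],$$
and so $\mathbb E|B(\xi)|^2\le3$. As $\xi\sim\mathcal N(0,2I)$, (G2) shows that $\|h\|_{\sqrt2\varepsilon}\le\sqrt3$. We conclude that
$$(\partial_vf(x))^2\le|h(x)|+\sqrt3\,|f(x)|\le\sqrt3\,P_{X,\sqrt2\varepsilon}(x)+\sqrt3\,P_{X,\varepsilon}(x)\le2\sqrt3\,P_{X,\sqrt2\varepsilon}(x),$$
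where we used (3.5) in the first inequality and (2.3) in the last. ∎

In all remaining cases, no bound for the gradient error that tends to zero with the Power function holds uniformly in the nodes.

**Theorem 3.6** (Failure for the Gaussian kernel). *Let $p\ge2$, $\varepsilon>0$ and $1\le\lambda<\sqrt2$, and let $U\subset\mathbb R^p$ be open and non-empty. There is a constant $c>0$ such that for every $\delta>0$ there exist a finite set $X\subset U$ and a point $x\in U$ with*
$$P_{X,\lambda\varepsilon}(x)\le\delta\qquad\text{and}\qquad G_{X,\varepsilon}(x)\ge c.$$

*Proof.* The construction is carried out in Appendix A. ∎

To see what this means for (1.1), let $\lambda=1$ and let $U$ be the interior of a bounded box $\mathcal P$. Let $f$ attain $G_{X,\varepsilon}(x)$, pick $y\in X$, and put $J:=a\,k_\varepsilon(y,\cdot)+f$. The surrogate is $\hat J=a\,k_\varepsilon(y,\cdot)$. For a large $a$ depending only on $\mathcal P$ and $\varepsilon$, both $J$ and $\hat J$ exceed $1$ on $\mathcal P$. The point $x$ then lies in the TR of radius $(a+1)\delta$, and yet $\|\nabla J(x)-\nabla\hat J(x)\|\ge c$.

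Theorem 3.5(b) offers a remedy: keep the surrogate and use $P_{M^{(i)},\sqrt2\varepsilon}$ in (1.1). The value bound remains valid by (2.3), and the gradient error on the TR is $O(\sqrt{\delta^{(i)}})$.

## 4 Examples

Both examples use the Gaussian kernel with $\varepsilon^2=1/2$ and the evaluation point $x=re_1$, $r>0$.

### 4.1 A single node

For $X=\{0\}$, (G1) gives
$$P_{X,\sqrt2\varepsilon}(x)^2=1-e^{-2r^2}(1+2r^2)=2r^4+O(r^6).$$
The choice $F(x)=x_1^2/\sqrt2$ gives $G_{X,\varepsilon}(x)^2\ge2r^2+O(r^4)$. Hence the constant in Theorem 3.5(b) is within a factor $\sqrt6$ of the best one, in every dimension.

### 4.2 Collinear nodes

On large domains, the failure already occurs for nodes that cluster on a line. Let $p\ge2$ and $X=\{\tau e_1,\dots,n\tau e_1\}$. In (G1), expand $F=F_0(x_1)+x_2F_1(x_1)+\dots$ in the variables $x_2,\dots,x_p$. The terms are orthogonal. Zero Hermite data require double zeros of $F_0$ at the nodes, but only simple zeros of $F_1$.

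As $\tau\to0$, the representers of the divided differences converge in norm to those of the Taylor coefficients. In the limit, the first $2n$ coefficients of $F_0$ and the first $n$ coefficients of $F_1$ vanish. Therefore
$$\lim_{\tau\to0}P_{X,\lambda\varepsilon}(x)^2=e^{-\lambda^2r^2}\sum_{j\ge2n}\frac{(\lambda r)^{2j}}{j!},\qquad\liminf_{\tau\to0}G_{X,\varepsilon}(x)^2\ge e^{-r^2}\sum_{j\ge n}\frac{r^{2j}}{j!}.$$
Both expressions are tails of Poisson distributions. Let $r^2=\theta n$ with $1<\theta<2/\lambda^2$, which is possible exactly if $\lambda<\sqrt2$. As $n\to\infty$, the first expression tends to $0$ exponentially. The second tends to $1$, which is the worst-case gradient error when there are no data at all. Here the distance $r$ grows with $n$. Appendix A produces the failure within a fixed, arbitrarily small domain.

## 5 Conclusion and outlook

We determined when a TR defined by the Hermite Power function controls the gradient error. For Sobolev kernels with $\nu>2$ it always does, with the optimal exponent $1/2$. For the Gaussian kernel in dimension $p\ge2$ it does not, and the shape parameter of the TR has to be enlarged by a factor of at least $\sqrt2$.

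Some questions remain open. We did not track the dependence of $C_0$ on the dimension. We also did not treat the borderline case $\nu=2$, or analytic kernels such as the inverse multiquadric. Finally, Theorem 3.6 is a worst-case statement about node sets, and we do not claim that the HKTR algorithm generates these particular sets.

## A Proof of Theorem 3.6

We place the nodes on one branch of an algebraic curve and the evaluation point on another. The data then nearly determine the value on the second branch, but not the derivative across it.

By scaling and translation, we assume that $\varepsilon^2=1/2$ and that $U$ contains the ball of radius $2b$ around the origin, where $0<b\le1$. We write $(t,y)$ for the point $(t,y,0,\dots,0)$. For a polynomial $F=\sum c_{ij}t^iy^j$, let
$$\|F\|_*^2:=\sum c_{ij}^2\,i!\,j!.$$
By (G1), $\|F\|_*$ is the norm of $e^{-\|\cdot\|^2/2}F$ in $\mathcal H_\varepsilon$. As $\lambda^2<2$, we can fix $m\in\mathbb N$ and $\beta\in\mathbb R$ with
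$$m+1<\beta<2m/\lambda^2.\tag{A.1}$$

The construction has three parameters: an integer $D\ge2$, a large integer $n$, and a small $\tau>0$. We first let $\tau\to0$, then $n\to\infty$, and finally $D\to\infty$.

**Step 1: The curve and the nodes.** Put
$$R:=\sqrt{\beta D/e},\qquad u:=(t/R)^D,\qquad\rho:=(\sqrt n\log n)^{-n/m},$$
and take $n$ so large that $n>m$ and $\rho<b$. Define the polynomials
$$g:=1+\rho/b-y/b-u,\qquad h:=yg-\rho.$$
The curve $\Gamma:=\{h=0\}$ is given by
$$u=\varphi(y):=(1-y/b)(1-\rho/y).$$
It contains the points $(0,b)$ and $x_n:=(0,\rho)$. Since $\varphi'(b)\ne0$, near $(0,b)$ it is the graph of the analytic function $Y(t):=\varphi^{-1}((t/R)^D)$. This function is real for real $t$ and depends only on $t^D$. Moreover, $Y-b$ has a zero of order exactly $D$ at the origin. For small $\tau$, the set
$$X_\tau:=\{(l\tau,Y(l\tau))\mid l=1,\dots,nD\}$$
lies in $U\cap\Gamma$.

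**Step 2: The gradient error is large.** Consider the polynomial
$$q:=\sum_{j=0}^m\binom nj\Big(-\frac\rho b\Big)^jg^{m-j}+\rho^m\sum_{j=m+1}^n\binom nj\Big(-\frac1b\Big)^jy^{j-m}.\tag{A.2}$$
On $\Gamma$ we have $g=\rho/y$, and therefore $q=(\rho/y)^m(1-y/b)^n$. Thus $t\mapsto q(t,Y(t))$ has a zero of order $nD$ at the origin.

Let $q_\tau(t)$ be the polynomial of degree less than $nD$ that interpolates this function at $\tau,2\tau,\dots,nD\tau$. Its Newton coefficients are divided differences of order less than $nD$, so $q_\tau\to0$ as $\tau\to0$. Both $h$ and $q-q_\tau$ vanish on $X_\tau$. Hence
$$e^{-\|\cdot\|^2/2}\,h\,(q-q_\tau)\in N_{X_\tau},\qquad\lim_{\tau\to0}\|h(q-q_\tau)-hq\|_*=0.\tag{A.3}$$

Next we claim that, for fixed $D$,
$$\lim_{n\to\infty}\|hq-F_D\|_*=0,\qquad F_D:=y\,(1-y/b-u)^{m+1}.\tag{A.4}$$
The product of $h$ with the first sum in (A.2) has bounded degree. It converges to $F_D$ coefficientwise because $n\rho\to0$. For $l\le n$ we have $\|hy^l\|_*\le C_D\sqrt{(n+2)!}$, with $C_D$ independent of $n$. The product of $h$ with the second term of (A.2) therefore has norm at most
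$$C_D\,\rho^m(1+1/b)^n\sqrt{(n+2)!}\le C_D\,(n+2)\Big(\frac{1+1/b}{\log n}\Big)^n\longrightarrow0,$$
where we used $(n+2)!\le(n+2)^2n^n$. This proves (A.4).

For $1\le j\le m+1$, the bound $N!\le e\sqrt N(N/e)^N$ gives
$$\|u^j\|_*^2=\frac{(jD)!}{R^{2jD}}\le e\sqrt{jD}\,\Big(\frac j\beta\Big)^{jD},$$
which is bounded in $D$ by (A.1). The norm of the product of a polynomial in $t$ and a polynomial in $y$ is the product of their norms. Expanding $F_D$ in powers of $u$ thus shows that $S:=\sup_D\|F_D\|_*$ is finite.

The function $e^{-\|\cdot\|^2/2}F_D$ has $y$-derivative $1$ at the origin. Convergence in $\mathcal H_\varepsilon$ implies uniform convergence of the gradients, and $x_n\to0$. From (A.3) and (A.4) we obtain
$$\liminf_{n\to\infty}\ \liminf_{\tau\to0}\ G_{X_\tau,\varepsilon}(x_n)\ge1/S\qquad\forall\,D\ge2.\tag{A.5}$$

**Step 3: The Power function is small.** Fix $D$ and $n$, and let
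$$\Pi_{D,n}:=\limsup_{\tau\to0}P_{X_\tau,\lambda\varepsilon}(x_n).$$
Write the maximizers in Definition 2.1 as $e^{-\lambda^2\|\cdot\|^2/2}F_\tau$, and restrict $F_\tau$ to the complex $(t,y)$-plane. By (G1) and Montel's theorem, a subsequence converges locally uniformly to an entire function $F$ with
$$|F(t,y)|\le\exp\big(\tfrac{\lambda^2}2(|t|^2+|y|^2)\big),\qquad|F(0,\rho)|\ge\Pi_{D,n}.$$
The function $F_\tau(t,Y(t))$ has $nD$ zeros of multiplicity at least two, all of which tend to $0$. By Hurwitz's theorem, $F(t,Y(t))=O(t^{2nD})$.

The average $\frac1D\sum_{\zeta^D=1}F(\zeta t,y)$ is an entire function $Q(u,y)$ of $u=(t/R)^D$ and $y$. It satisfies
$$|Q(u,y)|\le\exp\big(\tfrac{\lambda^2}2(R^2|u|^{2/D}+|y|^2)\big),\qquad Q(0,\rho)=F(0,\rho).$$
As $Y(\zeta t)=Y(t)$, we also have $Q((t/R)^D,Y(t))=O(t^{2nD})$. Hence $Q(\varphi(y),y)$ vanishes to order at least $2n$ at $y=b$, and
$$\Psi(y):=\frac{Q(\varphi(y),y)}{(1-y/b)^{2n}}$$
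is holomorphic on $\mathbb C\setminus\{0\}$. Since $\varphi(\rho)=0$ and $0<\rho<b$, we have $|\Psi(\rho)|\ge\Pi_{D,n}$. Furthermore,
$$\log|\Psi(y)|\le\tfrac{\lambda^2}2\big(R^2|\varphi(y)|^{2/D}+|y|^2\big)-2n\log|1-y/b|.\tag{A.6}$$

We evaluate (A.6) on two circles. Below, $o(1)$ refers to $n\to\infty$ with $D$ fixed.

- On $|y|=r_1:=\rho e^{-D/2}$, we have $|\varphi(y)|\le(1+r_1/b)(1+e^{D/2})\le2e^{D/2}$ for large $n$. As $nr_1\to0$, this gives $\log|\Psi|\le\frac12\,2^{2/D}\lambda^2\beta D+o(1)$.
- On $|y|=r_2:=\sqrt n$, we have $|\varphi(y)|=O(\sqrt n)$. This gives $\log|\Psi|\le O(n)-2n\log(\sqrt n/b-1)=-(1+o(1))\,n\log n$.

By Hadamard's three-circle theorem, $\log|\Psi(\rho)|$ is at most $1-\vartheta$ times the first bound plus $\vartheta$ times the second, where
$$\vartheta=\frac{\log(\rho/r_1)}{\log(r_2/r_1)}=(1+o(1))\,\frac{mD}{n\log n}.$$
Here we used $\log(1/\rho)=(1+o(1))\,n\log n/(2m)$. It follows that
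$$\limsup_{n\to\infty}\ \Pi_{D,n}\le\exp\Big(-D\big(m-\tfrac12\,2^{2/D}\lambda^2\beta\big)\Big).\tag{A.7}$$

**Step 4: Choice of the parameters.** By (A.1), the right-hand side of (A.7) tends to $0$ as $D\to\infty$. Given $\delta>0$, choose $D$ such that it is smaller than $\delta$. By (A.5) and (A.7), a sufficiently large $n$ and then a sufficiently small $\tau$ give
$$P_{X_\tau,\lambda\varepsilon}(x_n)\le\delta,\qquad G_{X_\tau,\varepsilon}(x_n)\ge\frac1{2S}.$$
The constant $S$ depends only on $b$, $m$ and $\beta$, which completes the proof. ∎
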